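# Sharp bounds on spurious solutions far from ground truth: Worst-case and generic landscapes of high-order losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Chen, Lavaei and Sojoudi (2024) showed that critical points of matrix sensing that lie far from the ground truth are strict saddles, and proposed a loss of order $l$ to amplify their negative curvature. Their distance criterion for this loss deteriorates by a factor of up to $l(\kappa m)^{l/2-1}$, where $m$ is the number of measurements and $\kappa$ is the restricted condition number. We sharpen both results. For least squares, we give a curvature bound that is attained for every ground truth, and find the exact worst-case distance of a spurious solution. For high-order losses, we reduce the factor to $lm^{1-2/l}$ and prove our criterion optimal up to a factor of 3. In fact, these losses can create arbitrarily distant local minima even for an exact isometry. We then show that the factor disappears once the measurements are mixed at random and a constant number of columns is added. In particular, $O_l(nr)$ Gaussian measurements give a high-order loss with amplified curvature and no spurious solutions, although an $\ell_l$ restricted isometry would require order $(nr)^{l/2}$ measurements.

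## 1 INTRODUCTION

Local search on a non-convex problem may stop at a spurious solution, meaning a second-order critical point that is not globally optimal. When such points cannot be excluded, two questions remain: how far from the true solution can they be, and how strongly does the objective curve downward at the critical points beyond them? We study these questions for the matrix sensing problem

$$\min_{X\in\mathbb R^{n\times r}} f(X):=\tfrac12\|\mathcal A(XX^\top)-b\|^2,\qquad b=\mathcal A(M^*).\tag{1}$$

Here $M^*\succeq0$ has rank $r^*$ with $1\le r^*\le r\le n$, and $\mathcal A(M)=(\langle A_i,M\rangle)_{i=1}^m$ with symmetric $A_i$. The standard assumption on $\mathcal A$ is the restricted isometry property.

**Definition 1 (RIP; Recht et al., 2010).** The operator $\mathcal A$ satisfies RIP$_p$ with constant $\delta\in[0,1)$ if every symmetric $M$ of rank at most $p$ obeys

$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2 .$$

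Throughout, we write

$$\mu=1-\delta,\quad L=1+\delta,\quad \kappa=L/\mu,\quad D=\|XX^\top-M^*\|_F,\quad s_j=\sigma_j(X)^2 .$$

We review earlier work according to the loss being minimized.

### 1.1 When the loss is quadratic

**Benign landscapes.** Zhang et al. (2019) found the sharp threshold $\delta<1/2$ for the absence of spurious solutions in rank one. For general ranks, the sharp threshold is $\delta<1/(1+\sqrt{r^*/r})$ (Zhang, 2021; McRae and Zhang, 2026). Above it, guarantees are still available near $M^*$ (Zhang and Zhang, 2020).

**Far from $M^*$.** Under RIP$_{r+r^*}$, Theorem 1 of Ma et al. (2024) states that a critical point satisfies

$$\lambda_{\min}(\nabla^2f(X))\le 2Ls_r-\frac{\mu D^2}{\operatorname{tr}M^*}\tag{2}$$

whenever the right side is negative, that is, whenever $D^2>2\kappa s_r\operatorname{tr}M^*$. The same criterion without the factor 2 appears in the tensor lifting of Ma et al. (2023).

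**Pointwise certificates.** The strongest closed-form test we know is Theorem 3.2 of Zhang (2021, first version). It bounds from below the RIP constant at which a given point can be second-order critical. Shi and Ma (2026) give pointwise certificates for noisy data.

### 1.2 When the loss has higher order

For even $l\ge4$ and $\lambda>0$, Ma et al. (2024) proposed

$$\min_{X\in\mathbb R^{n\times r}} f^l_\lambda(X):=f(X)+\frac\lambda l\|\mathcal A(XX^\top)-b\|_l^l.\tag{3}$$

Their Theorem 4 adds to the right side of (2) the term

$$2\lambda D^{l-2}\Big[(l-1)L^{l/2}s_r-C(l)\frac{\mu^{l/2}D^2}{\operatorname{tr}M^*}\Big].\tag{4}$$

The printed constant $C(l)=m^{1-l/2}\big((2^l-1)/l-1\big)$ is too large, because the Taylor expansion in its proof omits alternating signs. Section 5 gives a counterexample. The bound is valid with $C(l)=m^{1-l/2}$, and we compare against this repaired version. As those authors observe, the region it covers shrinks rapidly with $l$.

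**General losses.** Zhang (2022) and McRae and Zhang (2026) allow any loss with restricted strong convexity and smoothness. The loss in (3) has unbounded curvature, and fixing the scale does not remove the difficulty. For Gaussian measurements, a unit rank-$r$ matrix aligned with $A_1$ makes $\|\mathcal A(M)\|_l^l$ at least of order $(nr)^{l/2}/m$ times its typical value. A uniform $\ell_l$ isometry therefore needs $m\gtrsim_l(nr)^{l/2}\ge n^2$.

**Beyond upper isometry.** McRae (2025, 2026) obtains benign landscapes without a uniform upper isometry, in the first paper through over-parametrization. Those arguments concern the quadratic loss.

This leaves the following question: *how much of the deterioration in (4) is real, and can a high-order loss amplify curvature without it?*

### 1.3 Main Contributions

1. We replace (2) by a bound that is attained whenever $XX^\top$ commutes with $M^*$ (Theorem 1). We also find the exact worst-case distance of a spurious solution for all $\delta,r,r^*$ (Theorem 2).
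2. Under the hypotheses of Ma et al. (2024), we reduce the factor $(l-1)(\kappa m)^{l/2-1}$ to $(l-1)m^{1-2/l}$, and prove a lower bound within a factor of 3 (Theorem 3). We determine asymptotically how far away the local minima of (3) can lie (Theorem 4).
3. For any RIP operator, we show that Gaussian mixing removes the dependence on $m$ and $l$ from the criterion, at the cost of a constant number of columns (Theorem 5). This gives a benign landscape for (3) at the optimal order of Gaussian sample size (Corollary 1).

### 1.4 Notations

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order. Let $P_X$ be the orthogonal projector onto $\operatorname{range}X$, and $P_X^\perp=I-P_X$. We set

$$E=XX^\top-M^*,\qquad W=P_X^\perp M^*P_X^\perp,\qquad T=\operatorname{tr}W,\qquad Y_U=XU^\top+UX^\top .$$

The $r^*$ largest eigenvalues of $W$ are $w_1,\dots,w_{r^*}$. Since $W=-P_X^\perp EP_X^\perp$ has rank at most $r^*$,

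$$T\le\min\{\operatorname{tr}M^*,\ \sqrt{r^*}D\}.\tag{5}$$

The functions $t_+=\max(t,0)$ and $\min(t,\gamma)$ act on symmetric matrices through their eigenvalues. The letters $C,c$ denote positive absolute constants whose values may change.

## 2 SHARP CURVATURE FAR FROM GROUND TRUTH

We first record the optimality conditions, which include (1) as the case $\lambda=0$. Put

$$\phi(t)=t^2/2+\lambda t^l/l,\quad e=\mathcal A(E),\quad y_i=\phi'(e_i),\quad G=\sum_iy_iA_i,\quad g=-\lambda_{\min}(G).$$

**Lemma 1.** *A point $X$ is critical for $f_\lambda^l$ if and only if $GX=0$. The Hessian is*

$$\nabla^2f_\lambda^l(X)[U,U]=\sum_i\phi''(e_i)\langle A_i,Y_U\rangle^2+2\langle G,UU^\top\rangle.\tag{6}$$

*At a critical point with $e\ne0$, we have $T>0$ and $g\ge\langle y,e\rangle/T>0$.*

The proof of (2) controls $G$ only through its inner product with $E$. For least squares, RIP says more: it confines a compression of $G$ to a ball around $E$. Optimizing over that ball gives a bound in terms of the whole spectrum of $W$.

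**Theorem 1.** *Assume RIP$_{r+r^*}$ with constant $\delta$, and let $X$ be a critical point of (1) with $D>0$. Then $\mu LD^2\le\|W\|_F^2$, so a unique $\gamma\in(0,w_1]$ solves*

$$\sum_i(w_i-\gamma)_+^2=\|W\|_F^2-\mu LD^2.\tag{7}$$

*Moreover,*

$$\lambda_{\min}(\nabla^2f(X))\le2Ls_r-2\gamma\le2Ls_r-\frac{2\mu D^2}{T}.\tag{8}$$

*Conversely, suppose that $XX^\top$ commutes with $M^*$ and $0<\mu LD^2\le\|W\|_F^2$. Then some operator satisfying RIP$_n$ with constant $\delta$ makes $X$ critical, with*

$$\min\{\lambda_{\min}(\nabla^2f(X)),0\}=\min\{2Ls_r-2\gamma,0\}.$$

By (5), even the weaker bound in (8) improves (2). It gives the simple saddle criterion

$$D^2>\kappa Ts_r.\tag{9}$$

In our notation, the test of Zhang (2021) certifies a saddle when

$$Ls_r<\gamma_0:=\frac{\|W\|_F}{T}\Big(\|W\|_F-\sqrt{\|W\|_F^2-\mu LD^2}\Big).$$

Applying Cauchy–Schwarz to $\gamma T\ge\|W\|_F^2-\langle(W-\gamma I)_+,W\rangle$ shows that $\gamma\ge\gamma_0$. The ratio can reach $(1+\sqrt{r^*})/2$, as Section 5 shows.

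Eliminating $s_r$ gives a criterion that depends on distance alone.

**Theorem 2.** *Let $\rho=r^*/r$, and assume RIP$_{r+r^*}$ with constant $\delta\ge1/(1+\sqrt\rho)$. Define*

$$t_*=\begin{cases}\delta/\sqrt{\mu L},&\text{if }\rho L\delta^2\ge\mu,\\[4pt] \dfrac{\sqrt\rho+\sqrt{\rho\delta^2-\mu^2}}{\mu+L\rho},&\text{otherwise.}\end{cases}$$

*Every second-order critical point of (1) satisfies $D\le\sqrt{1+t_*^2}\,\|M^*\|_F$. If $n\ge r+r^*$, some instance attains equality.*

For smaller $\delta$ there are no spurious solutions (Zhang, 2021), so the worst-case distance is now known for every $\delta$.

## 3 HIGHER-ORDER LOSSES UNDER RIP ALONE

Define

$$\nu=1+\lambda\Big(\frac{\mu D^2}{m}\Big)^{l/2-1},\qquad \Omega=m^{1-2/l}\Big(1-\frac1\nu\Big)^{2/l},$$

$$K=\frac1\nu+(l-1)\min\big\{\Omega,\ \kappa^{l/2-1}\Omega^{l/2}\big\}.$$

The number $\nu$ measures the amplification of curvature, and $K$ measures the deterioration of criterion (9).

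**Theorem 3.** *Assume RIP$_{r+r^*}$ with constant $\delta$. If a critical point of (3) satisfies $D^2>K\kappa Ts_r$, then*

$$\lambda_{\min}(\nabla^2f^l_\lambda(X))\le2\nu\Big(KLs_r-\frac{\mu D^2}{T}\Big)<0.\tag{10}$$

*Conversely, take any $\delta,l,\lambda,m,D$ with $\Omega\ge9$, and any $\vartheta\in[2,K\kappa/3)$. There is an instance with these parameters, $n=2$ and $r=r^*=1$, that has a spurious local minimum at distance $D$ with $T=\operatorname{tr}M^*$ and $D^2=\vartheta Ts_r$.*

The repaired bound of Ma et al. (2024) is implied by (10) with $K$ replaced by

$$K_0=\frac1\nu+(l-1)\kappa^{l/2-1}\Omega^{l/2}\ge K.$$

As $\lambda\to\infty$, $K_0$ tends to $(l-1)(\kappa m)^{l/2-1}$, whereas $K$ tends to $(l-1)m^{1-2/l}$. The exponential dependence on $l$ is therefore unnecessary, but the remaining power of $m$ cannot be removed.

The converse includes $\delta=0$, where least squares has no spurious solutions. The next result locates the farthest local minima that the penalty can create.

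**Theorem 4.** *Fix $M^*$, $r\ge r^*$, $n\ge r+r^*$, $\delta\in[0,1)$, an even $l\ge4$ and $\varepsilon\in(0,1)$. Let $c_l=(l-1)^{1-1/l}/l$, and let $D_*>0$ solve*

$$\mu D_*^2+\lambda m^{1-l/2}\mu^{l/2}D_*^l=\lambda\big(c_l\sqrt L\,\|M^*\|_F\big)^l.$$

*Consider operators with $m$ measurements that satisfy RIP$_{r+r^*}$ with constant $\delta$. If $\min\{m,\lambda\}$ is large enough, then:*

1. *for every such operator, all critical points of (3) have $D\le(1+\varepsilon)D_*$;*
2. *for some such operator, (3) has a spurious local minimum with $D\ge(1-\varepsilon)D_*$.*

When $\lambda\gg m^{1-2/l}$, we have $D_*\sim c_l\sqrt\kappa\,m^{1/2-1/l}\|M^*\|_F$. This is unbounded in $m$, in contrast with Theorem 2.

The operators in these lower bounds are overdetermined, but for $\delta>0$ this is inessential. Embed the example in dimension $n'>n$, and let $P$ project onto the original space. Measure $M-PMP$ with a second operator satisfying RIP$_{2(r+r^*)}$, which takes $O(n'r/\delta^2)$ further measurements. This preserves RIP$_{r+r^*}$ and adds a nonnegative term that vanishes at the spurious minimum.

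## 4 HIGHER-ORDER LOSSES WITH MIXED MEASUREMENTS

Unlike (1), problem (3) depends on the basis in which the measurements are expressed. The examples of Section 3 use a basis in which the escape directions load exactly the measurements with large residuals. We now show that this obstruction is not typical.

Given $\mathcal A_0$ and data $b_0=\mathcal A_0(M^*)\in\mathbb R^{m_0}$, draw $\Gamma\in\mathbb R^{m\times m_0}$ with independent $N(0,1)$ entries, and set

$$\mathcal A=m^{-1/2}\Gamma\mathcal A_0,\qquad b=m^{-1/2}\Gamma b_0.\tag{11}$$

No new observations are needed. If $\mathcal A_0$ is an isometry, (11) is the standard Gaussian ensemble.

**Theorem 5.** *Let $\delta\in[0,1)$, $\varepsilon\in(0,1)$, and let $l\ge4$ be even. There are constants $k=k(\delta)$, $r_0=r_0(\delta,\varepsilon)>k$ and $C_0=C_0(\delta,\varepsilon,l)$ with the following property. Suppose that $\mathcal A_0$ satisfies RIP$_{2r}$ with constant $\delta$, and that*

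$$r_0\le r\le n/4,\qquad m\ge C_0nr .$$

*With probability at least $1-\exp(-n)$, the following holds for the operator (11), simultaneously for all $\lambda\ge0$ and all $M^*\succeq0$ of rank at most $r$. Every critical point of (3) with $(1-\varepsilon)D^2>\kappa Ts_{r-k}$ satisfies*

$$\lambda_{\min}(\nabla^2f_\lambda^l(X))\le2\bar\nu\Big(Ls_{r-k}-(1-\varepsilon)\frac{\mu D^2}{T}\Big)<0,\tag{12}$$

*where $\bar\nu=1+(l-1)!!\,\lambda(\mu D^2/m)^{l/2-1}$.*

Up to $\varepsilon$ and a shift of the index, the criterion is the least-squares criterion (9). The amplification $\bar\nu$ is at least $\nu$, and neither $k$ nor $r_0$ depends on $l$.

At this sample size, some low-rank matrices have very large residual entries, and the proof does not try to exclude them. It instead corrects the usual rank-one escape direction so that the measurements with the largest residuals do not change to first order. The leading columns of $X$ supply a small correction that meets all but a bounded number of these linear constraints. The last $k+1$ columns supply the freedom to meet the rest.

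**Corollary 1.** *On the event of Theorem 5, problem (3) has no spurious solutions if*

$$r-k\ge r^*\quad\text{and}\quad r-k>\frac{\kappa^2r^*}{4(1-\varepsilon)^2}.$$

*In particular, there are an absolute constant $k_0$ and a constant $C_l$ such that the following holds for standard Gaussian measurements. If $r\le n/4$ and $m\ge C_lnr$, then with probability at least $1-\exp(-n)$, for all $\lambda\ge0$ and all $M^*$ with $r^*\le r-k_0$, every critical point with $D>0$ satisfies*

$$\lambda_{\min}(\nabla^2f_\lambda^l(X))\le-\Big(1+(l-1)!!\,\lambda m^{1-l/2}D^{l-2}\Big)\frac{D}{2\sqrt{r^*}}.$$

Taking $r=r^*+k_0$ gives $m=O_l(nr^*)$, which is the order of the number of degrees of freedom.

## 5 WORKED EXAMPLES

The values below are evaluations of the formulas above, not simulations.

**The constant in (4).** Let $n=m=r=1$, $A_1=M^*=1$, $l=4$ and $\lambda=1$. At the critical point $X=0$, the second derivative is $-4$. The printed bound of Ma et al. (2024) asserts that it is at most $-13/2$. Bound (10) gives exactly $-4$.

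**A non-flat spectrum.** Let $w_1=1$ and $w_2=\dots=w_{r^*}=1/(1+\sqrt{r^*})$, with $\mu LD^2=\|W\|_F^2$. Then $\gamma=1$, while $\gamma_0=2/(1+\sqrt{r^*})$.

**Size of the criterion.** For $m=10^4$, $\delta=1/2$ and $\lambda\to\infty$, the factors multiplying $\kappa Ts_r$ are as follows.

| $l$ | Earlier factor $K_0$ | Sufficient factor $K$ | Necessary factor $K/3$ |
|---|---|---|---|
| 4 | $9.0\times10^4$ | 300 | 100 |
| 6 | $4.5\times10^9$ | 2321 | 773 |
| 8 | $1.9\times10^{14}$ | 7000 | 2333 |

## 6 CONCLUSION

Under RIP alone, a strong high-order penalty worsens the saddle criterion by a factor of order $lm^{1-2/l}$ and can create very distant local minima. After random mixing, it amplifies curvature while essentially retaining the least-squares criterion. The constants $k$ and $r_0$ produced by our proof are large, and we have not optimized them. We do not know whether Corollary 1 holds at the exact rank $r=r^*$.

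## A Appendix

### A.1 Optimality Conditions

**Proof of Lemma 1.** Differentiation gives the gradient $2GX$ and formula (6). If $GX=0$, then $G=P_X^\perp GP_X^\perp$. Hence

$$\langle y,e\rangle=\langle G,E\rangle=-\langle G,W\rangle\le gT,$$

and the left side is positive when $e\neq0$. ∎

We will use the test direction of Ma et al. (2024). If $u,q$ are unit vectors with $X^\top u=0$, then $U=uq^\top$ satisfies

$$UU^\top=uu^\top,\qquad \operatorname{rank}Y_U\le2,\qquad\|Y_U\|_F^2=2\|Xq\|^2.\tag{13}$$

At a critical point, every eigenvector $u$ of $G$ with nonzero eigenvalue has $X^\top u=0$.

### A.2 Proofs in Section 2

**Proof of Theorem 1.** If $N$ is symmetric and $NX=0$, the block decomposition along $\operatorname{range}X$ gives

$$\|E+N\|_F^2=D^2-\|W\|_F^2+\|W-N\|_F^2.\tag{14}$$

Let $P$ project onto $\operatorname{range}X+\operatorname{range}M^*$, a space of dimension at most $r+r^*$. By RIP, the compression of $\mathcal A^*\mathcal A$ to the symmetric matrices $M=PMP$ is within $\delta$ of the identity in operator norm. It maps $E$ to $PGP$. Thus $N=-PGP$ satisfies $\|E+N\|_F\le\delta D$ and $NX=0$. Since $1-\delta^2=\mu L$, identity (14) yields

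$$\|W-N\|_F^2\le\|W\|_F^2-\mu LD^2 .$$

So the right side is nonnegative, and (7) has a unique solution in $(0,w_1]$.

Keeping only diagonal entries in an eigenbasis of $W$ gives $\|W-N\|_F^2\ge\sum_i(w_i-\lambda_1(N))_+^2$. Therefore $\lambda_1(N)\ge\gamma>0$. A unit top eigenvector $u$ of $N$ satisfies $Pu=u$, $X^\top u=0$ and $u^\top Gu\le-\gamma$. Choosing $\|Xq\|^2=s_r$ in (13) and using (6) proves the first inequality in (8).

Let $N_\gamma=\min(W,\gamma)$. By (7) and (14), $\|E+N_\gamma\|_F=\delta D$. The second inequality follows from

$$\gamma T\ge\langle N_\gamma,W\rangle=D^2-\langle E+N_\gamma,E\rangle\ge\mu D^2 .$$

For the converse, we use a rank-one perturbation of the identity, as in the examples of Zhang (2021) and McRae and Zhang (2026). Put $S=LE+N_\gamma$. Squaring $\|S-\delta E\|_F=\delta D$ gives $\|S\|_F^2=2\delta\langle S,E\rangle$. Define

$$\mathcal H(M)=LM-2\delta\frac{\langle S,M\rangle}{\|S\|_F^2}S,$$

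omitting the last term if $S=0$. Its spectrum lies in $[\mu,L]$, and $\mathcal H(E)=-N_\gamma$. For $\mathcal A=\mathcal H^{1/2}$ we get $G=-N_\gamma$, so $X$ is critical.

Write $U_1=P_XU$ and $U_2=P_X^\perp U$. Commutation makes $S$ block diagonal, so $Y_{U_2}$ is orthogonal to both $S$ and $Y_{U_1}$. Hence

$$\nabla^2f(X)[U,U]\ge\mu\|Y_{U_1}\|_F^2+(2Ls_r-2\gamma)\|U_2\|_F^2 .$$

Together with (8), this gives the claimed equality. ∎

The next lemma is a variant of the generalized Eckart–Young inequality of Zhang (2021).

**Lemma 2.** *For any $X$, any integer $p\in[r^*,r]$ and $s=s_p$,*

$$D^2\ge\|W\|_F^2+(p-r^*)s^2+\sum_{i=1}^{r^*}\big[s^2-(s-w_i)_+^2\big]\ge2\sqrt{p/r^*}\,sT.$$

**Proof.** The case $s=0$ is immediate. Otherwise, let $Q$ contain the top $p$ left singular vectors of $X$. Write $M^*=ZZ^\top$ with $Z\in\mathbb R^{n\times r^*}$, and set $\Xi_1=Z^\top QQ^\top Z$ and $\Xi_2=Z^\top P_X^\perp Z$. The eigenvalues of $\Xi_2$ are the $w_i$. Keeping four blocks of $E$ gives

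$$D^2\ge\|Q^\top EQ\|_F^2+2\langle\Xi_1,\Xi_2\rangle+\|W\|_F^2 .$$

Since $Q^\top EQ\succeq sI-Q^\top ZZ^\top Q$, monotonicity of eigenvalues gives

$$\|Q^\top EQ\|_F^2\ge(p-r^*)s^2+\|(sI-\Xi_1)_+\|_F^2 .$$

For $H=\min(\Xi_2,s)\succeq0$, the last term is at least $2\langle H,sI-\Xi_1\rangle-\|H\|_F^2$. Also $\langle\Xi_1,\Xi_2-H\rangle\ge0$. The first inequality follows, because $2s\operatorname{tr}H-\|H\|_F^2$ is the sum in the statement.

For the second, put $t=\sqrt{p/r^*}\ge1$. It suffices to show that $w^2+t^2s^2-(s-w)_+^2\ge2tsw$ for $w\ge0$. The difference is $(w-ts)^2$ if $w\ge s$, and $(t-1)s[(t+1)s-2w]\ge0$ if $w\le s$. ∎

**Proof of Theorem 2.** Let $X$ be second-order critical with $D>0$. Put $s=s_r$ and $\omega=\|W\|_F\le\|M^*\|_F$, and write $D^2=\omega^2(1+t^2)$ with $t\ge0$. Theorem 1 gives $0<\gamma\le Ls$ and $t\le\delta/\sqrt{\mu L}$. This settles the first case.

In the second case, the same bound on $t$ gives $L\sqrt\rho\,t<1$. Let $j=\sum_i\min\{1,w_i^2/(Ls)^2\}\le r^*$. Since $s^2-(s-w)_+^2\ge\min(s,w)^2$ and $L\ge1$, Lemma 2 gives

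$$\omega^2t^2\ge(r-r^*+j)s^2\ge js^2/\rho .$$

Split $w_i=(w_i-Ls)_++\min(w_i,Ls)$. The triangle inequality and (7) give

$$\omega\le\omega\sqrt{1-\mu L(1+t^2)}+Ls\sqrt j\le\omega\sqrt{1-\mu L(1+t^2)}+\omega L\sqrt\rho\,t .$$

Rearranging and squaring yields $(\mu+L\rho)t^2-2\sqrt\rho\,t+\mu\le0$. The larger root of this quadratic is $t_*$.

For equality, let $M^*$ be a rank-$r^*$ projector, and choose $X$ with $M^*X=0$ and $X^\top X=sI$, where $s=\sqrt\rho\,t_*$. Then $D^2=r^*(1+t_*^2)$. In the first case, $\gamma=1\le Ls$. In the second, $1-\mu L(1+t_*^2)=(1-Ls)^2$, so $\gamma=1-|1-Ls|\le Ls$. The converse in Theorem 1 makes $X$ second-order critical. ∎

### A.3 Proofs in Section 3

Write $F=\|M^*\|_F$ and

$$\Theta=\langle y,e\rangle=\|e\|^2+\lambda\|e\|_l^l,\qquad \Psi(D)=\mu D^2+\lambda m^{1-l/2}\mu^{l/2}D^l .$$

Both lower bounds use a lemma that builds an operator from a prescribed residual.

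**Lemma 3.** *Let $m>n(n+1)/2$, $M^*X=0$, $X^\top X=sI$ with $s>0$, and $\beta\in[\sqrt\mu F,\sqrt LF]$. Let $e\in\mathbb R^m$ have $rr^*+1$ entries equal to a number $p$, and let $y_i=\phi'(e_i)$. Suppose that*

$$\|e\|^2=\mu rs^2+\beta^2,\qquad\Theta\le\beta\|y\|,\qquad\Theta<LsF\phi''(p).\tag{15}$$

*Then $X$ is a spurious local minimum of (3) for some operator with $m$ measurements that satisfies RIP$_n$ with constant $\delta$.*

**Proof.** Let $\mathcal Z$ be the space of zero-sum vectors supported on those $rr^*+1$ entries. It has dimension $rr^*$ and is orthogonal to $e$ and $y$. The space $(\mathcal Z+\mathbb Ry)^\perp$ has dimension at least 2, and the projection of $e$ onto it has squared norm $\|e\|^2-\Theta^2/\|y\|^2\ge\mu rs^2$. It therefore contains a vector $a$ with $\|a\|^2=\langle a,e\rangle=\mu rs^2$. The vector $b=a-e$ has norm $\beta$ and is orthogonal to $a$ and $\mathcal Z$.

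The space $\mathcal C=\{Y_U:\operatorname{range}U\subseteq\operatorname{range}M^*\}$ has dimension $rr^*$, and $XX^\top$, $M^*$, $\mathcal C$ are mutually orthogonal. Define $\mathcal A$ as follows:

- $\mathcal A(XX^\top)=a$ and $\mathcal A(M^*)=b$;
- on $\mathcal C$, it is $\sqrt L$ times an isometry onto $\mathcal Z$;
- on the remaining orthogonal complement, it is an isometry into $(\mathcal Z+\operatorname{span}\{a,b,y\})^\perp$.

The assumption on $m$ leaves room for the last map. The squared singular values of $\mathcal A$ lie in $[\mu,L]$, the residual at $X$ is $e$, and $G=-\Theta M^*/F^2$. Hence $X$ is critical.

Split $U=U_1+U_2$, where $U_1$ is the projection of $U$ onto $\operatorname{range}M^*$. Then $Y_{U_1}\in\mathcal C$ and $Y_{U_2}\perp\mathcal C$. Also $\operatorname{diag}(\phi''(e_i))\succeq I+(\phi''(p)-1)P_{\mathcal Z}$, where $P_{\mathcal Z}$ projects onto $\mathcal Z$. Thus (6) gives

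$$\nabla^2f^l_\lambda(X)[U,U]\ge2\big(Ls\phi''(p)-\Theta/F\big)\|U_1\|_F^2+\mu\|Y_{U_2}\|_F^2 .$$

If $X^\top U$ is symmetric, then $\|Y_{U_2}\|_F^2\ge2s\|U_2\|_F^2$. So the Hessian is positive definite on this subspace. For any $X'$, the orthogonal $O$ minimizing $\|X'O-X\|_F$ puts $X'O-X$ in this subspace and preserves the objective. Therefore $X$ is a local minimum, and it is spurious because $e\neq0$. ∎

**Proof of Theorem 3.** Put $R^2=\mu D^2$ and $\Psi=\Psi(D)$. By the definitions,

$$\Psi=\nu R^2,\qquad\Omega=R^2(\lambda/\Psi)^{2/l}.$$

RIP and the power mean inequality give $\Theta\ge\Psi$. We also have $\lambda\|e\|_\infty^l\le\Theta$ and $\|e\|_\infty^2\le\kappa R^2$. Therefore

$$\frac{\lambda\|e\|_\infty^{l-2}}{\Theta}\le\min\Big\{\Big(\frac\lambda\Psi\Big)^{2/l},\frac{\lambda(\kappa R^2)^{l/2-1}}{\Psi}\Big\}=\frac{\min\{\Omega,\kappa^{l/2-1}\Omega^{l/2}\}}{R^2}.$$

It follows that $\max_i\phi''(e_i)\le K\Theta/R^2$. In (13), take a bottom eigenvector $u$ of $G$ and $\|Xq\|^2=s_r$. Lemma 1 gives

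$$\lambda_{\min}(\nabla^2f_\lambda^l(X))\le\frac{2\Theta}{R^2}\Big(KLs_r-\frac{R^2}{T}\Big).$$

The bracket is negative and $\Theta/R^2\ge\nu$, which proves (10).

For the converse, note that $9\le\Omega\le m$. Let $p=R/\sqrt\Omega$, so that $\lambda p^l=\Psi$ and $\phi''(p)=\nu K$. Take $e=(p,p,t,\dots,t)$ with $\|e\|=R$. Since $p^2\ge R^2/m$, we have $t^2\le R^2/m$. Thus

$$\Theta\le3\Psi,\qquad\|y\|\ge\sqrt2\,\Psi/p,\qquad\Theta/\|y\|\le3p/\sqrt2\le R/\sqrt2 .$$

Choose $F\ge s>0$ with $F^2+s^2=D^2=\vartheta Fs$. Set $M^*=\operatorname{diag}(F,0)$, $X=(0,\sqrt s)^\top$ and $\beta=\sqrt\mu F\ge R/\sqrt2$. The first two conditions in (15) hold. So does the third, since $LsF\phi''(p)=K\kappa\Psi/\vartheta>3\Psi$. ∎

**Proof of Theorem 4.** Let $\beta=\sqrt LF$. We use the identity

$$\max_{\zeta\ge0}(\beta\zeta^{l-1}-\zeta^l)=(c_l\beta)^l,\qquad\text{attained at }\zeta_*=\beta(l-1)/l.\tag{16}$$

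For fixed $\theta>0$, define $D_\theta$ by $\Psi(D_\theta)=\lambda(\theta\beta)^l$, and let $R=\sqrt\mu D_\theta$. All limits are taken as $\min\{m,\lambda\}\to\infty$, so $R\to\infty$. Since $\Psi(D)/D^2$ is increasing, $D_\theta/D_*$ lies between $1$ and $(\theta/c_l)^{l/2}$. It suffices to exclude $D\ge D_\theta$ for each $\theta>c_l$, and to realize $D=D_\theta$ for each $\theta<c_l$.

*Upper bound.* Suppose that critical points with $D\ge D_\theta$ exist along a sequence, so that $\|e\|\ge R$. Criticality gives $\Theta=-\langle y,b\rangle\le\beta\|y\|$. Also $\|y\|^2\le(1+\lambda\|e\|_\infty^{l-2})\Theta$. Hence

$$\Theta/\lambda\le\beta^2\big(1/\lambda+(\Theta/\lambda)^{1-2/l}\big).$$

This implies $\Theta=O(\lambda)$, so $\|e\|_l=O(1)$ and $\|e\|=O(\sqrt\lambda)$.

Let $S=\{i:|e_i|^{l-2}>1/R\}$ and $\zeta=\|e_S\|_l$. Then $\|e_S\|^2\le R\|e\|_l^l=o(R^2)$. The power mean inequality outside $S$ gives

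$$\Theta/\lambda\ge(\theta\beta)^l+\zeta^l-o(1).$$

On the other hand,

$$\|y\|/\lambda\le\|e\|/\lambda+\zeta^{l-1}+(\|e\|_l^l/R)^{1/2}=\zeta^{l-1}+o(1).$$

Now $\Theta\le\beta\|y\|$ and (16) force $\theta\le c_l$.

*Lower bound.* Let $\theta<c_l$, and fix $p>0$ with $(\theta\beta)^l+(rr^*+1)p^l<(c_l\beta)^l$. Choose $X$ as in Lemma 3 with $rs^2=D_\theta^2-F^2$, so that $s\to\infty$. Let $e$ have one entry $\zeta_*$ and $rr^*+1$ entries $p$. Make its other entries equal, with $\|e\|^2=\mu rs^2+\beta^2=R^2+O(1)$. Then

$$\Theta/\lambda=(\theta\beta)^l+\zeta_*^l+(rr^*+1)p^l+o(1),\qquad\beta\|y\|/\lambda\ge\beta\zeta_*^{l-1}=(c_l\beta)^l+\zeta_*^l .$$

So the second condition in (15) eventually holds. The third does too, because $s\phi''(p)/\lambda\ge sp^{l-2}\to\infty$. ∎

### A.4 Proofs in Section 4

Let $d=nr$ and $B_i=\sqrt m\,A_i$. The $B_i$ are independent centered Gaussian matrices with

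$$\mathbb E\langle B_i,M\rangle\langle B_i,M'\rangle=\langle\mathcal A_0M,\mathcal A_0M'\rangle .$$

For $z\in\mathbb R^m$, write $B_z=\sum_iz_iB_i$. Orthonormal vectors $z$ give independent copies of $B_1$. Let $\mathcal M_p$ be the set of symmetric matrices of rank at most $p$ and Frobenius norm 1. Put $\Lambda(j)=j\log(3m/j)$ and $\Lambda(0)=0$. This function increases on $[0,m]$, and $\Lambda(j)\ge\max\{j,\log\binom mj\}$.

We use Hoeffding's inequality and the following standard facts (see Vershynin, 2018).

- **Concentration.** The supremum of a centered Gaussian process with variances at most $\sigma^2$ deviates from its mean by $t$ in a given direction with probability at most $\exp(-t^2/(2\sigma^2))$. Also, $\mathbb P(\chi_j^2\le j/2)\le\exp(-j/16)$.
- **Sudakov–Fernique.** If the increments of one centered Gaussian process have variances at least those of another, its expected supremum is at least as large.
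- **Gordon.** The expected least singular value of a $j\times j'$ standard Gaussian matrix, $j\ge j'$, is at least $\sqrt j-\sqrt{j'}$.
- **Nets.** For $\theta\le1$, any subset of the unit ball of a $j$-dimensional normed space contains a $\theta$-net of size at most $(3/\theta)^j$. The set $\mathcal M_{2r}$ contains one of size at most $(C/\theta)^{Cd}$ (Candès and Plan, 2011).

Parts (a) and (b) below use the familiar separation of large coordinates from the rest, as in Adamczak et al. (2010).

**Lemma 4.** *There are positive constants $c_1,\eta_0$ and integers $k,r_1$, depending only on $\delta$, with the following property. Let $0<\eta\le\eta_0$ and $\varepsilon_2>0$. Suppose that $r_1\le r\le n/4$ and that $m/d$ is large enough in terms of $\eta,\varepsilon_2,l$. Let $N$ be the largest integer in $[0,m]$ with $\Lambda(N)\le\eta d$. With probability at least $1-\exp(-n)$, all of the following hold.*

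*(a) For $p\in\{2,2r\}$, every $M\in\mathcal M_p$ and every index set $S$,*

$$\sum_{i\in S}\langle B_i,M\rangle^2\le C\big(np+\Lambda(|S|)\big).$$

*(b) For all $M,M'\in\mathcal M_{2r}$, write $x_i=\langle B_i,M\rangle$ and $x_i'=\langle B_i,M'\rangle$, and let $S$ index the $N$ largest $|x_i|$. For $(\alpha,\beta)\in\{(1,1),(l-1,1),(0,2),(l-2,2)\}$,*

$$\Big|\frac1m\sum_{i\notin S}x_i^\alpha (x_i')^\beta-\mathbb E\,x_1^\alpha (x_1')^\beta\Big|\le\varepsilon_2 .$$

*(c) For every unit $z$ with at most $N$ nonzero entries, some rank-$r$ orthogonal projector $\Pi$ has $\langle B_z,\Pi\rangle\le-c_1r\sqrt n$.*

*(d) Let $h=\lceil r/2\rceil$. Take any $S$ of size $N$, any $Q\in\mathbb R^{n\times h}$ with orthonormal columns, and any orthogonal projector $P$ of rank $n-3r$ with $PQ=0$. Define $\mathcal Tz=PB_zQ$ for $z\in\mathbb R^S$. Then $\mathcal T^*\mathcal T$ has fewer than $k$ eigenvalues below $c_1^2d$.*

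**Proof.** We take $\eta_0<1$ and $m\ge2d$, so $N\le\eta d$ and $N+1\le m$.

*(a)* A $1/4$-net of the sphere gives $\mathbb E\|B_1\|_{\rm op}\le C\sqrt n$. So the norm $\|B\|_{(p)}=\sup_{M\in\mathcal M_p}\langle B,M\rangle$ has mean at most $C\sqrt{np}$ at $B_1$, and the variances involved are at most 2. The unit spheres of the coordinate subspaces of dimension $j$ have $1/2$-nets with at most $\exp(3\Lambda(j))$ points in total. Apply concentration with $t^2=4(np+4\Lambda(j))$ to $\|B_z\|_{(p)}$ at each net point, and sum over $j\ge1$ and $p$. The failure probability is at most $2\exp(-2n)$. Passing from the nets to the spheres costs a factor of 2, and duality in $z$ gives (a).

In particular, if $z$ has at most $N$ nonzero entries, $\Pi$ is a rank-$r$ projector and $H$ has at most $r$ columns, then

$$|\langle B_z,\Pi\rangle|\le Cr\sqrt n\,\|z\|,\qquad\|B_zH\|_F\le C\sqrt d\,\|z\|\,\|H\|_{\rm op}.\tag{17}$$

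*(b)* For $j>N$ we have $d<\Lambda(j)/\eta$. By (a), the $j$th largest $x_i^2$ is therefore at most $(C/\eta)\log(3m/j)$. Comparing the sum with an integral gives

$$\frac1m\sum_{i\notin S}|x_i|^a\le C_{l,\eta}\qquad(0\le a\le l+1).\tag{18}$$

The same holds for $x'$ outside the set $S'$ of its $N$ largest entries in absolute value.

By (a), $\sum_{i\in S'}|x_i'|^\beta\le Cd\le C\Lambda(N+1)/\eta$. Put $\tau=(N+1)/m\le2d/m$. The indices in $S'\setminus S$ then contribute at most $C_{l,\eta}\,\tau\log^{1+\alpha/2}(3/\tau)$ to the average in absolute value. This tends to zero as $m/d\to\infty$.

Let $\chi$ clip a number to $[-t,t]$, and put $\psi(x,x')=\chi(x)^\alpha\chi(x')^\beta$. Then

$$|x^\alpha (x')^\beta-\psi(x,x')|\le\big(|x|^{\alpha+\beta+1}+|x'|^{\alpha+\beta+1}\big)/t .$$

By (18), replacing the monomial by $\psi$ outside $S\cup S'$ and in the expectation costs at most $C_{l,\eta}/t$. Fix $t\ge1$ so that this is at most $\varepsilon_2/4$. Restoring the indices in $S\cup S'$ to the average of $\psi$ costs at most $2Nt^l/m$, which also tends to zero.

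It remains to compare the full average of $\psi$ with its mean. Both are Lipschitz in $(M,M')$, with a constant depending only on $t$ and $l$. This follows from (a) with $|S|=m$ and from RIP, after splitting a difference of rank at most $4r$ into two orthogonal parts of rank at most $2r$. Hoeffding's inequality on a sufficiently fine net of $\mathcal M_{2r}\times\mathcal M_{2r}$ now gives uniform error at most $\varepsilon_2/4$. The failure probability is at most $\exp(-d)$ once $m/d$ is large enough.

*(c)* Let $\Phi(B)=\max_\Pi\langle-B,\Pi\rangle$ over rank-$r$ projectors. Let $\tilde B$ be standard Gaussian in the space of symmetric matrices, and let $O$ be the polar factor of its lower left $(n-r)\times r$ block. Test $\Phi(\tilde B)$ on the projector onto the range of $\binom{I}{-O}$. The diagonal blocks contribute mean zero by independence. The off-diagonal blocks contribute the sum of the singular values of the lower left block. By Gordon's bound,

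$$\mathbb E\Phi(\tilde B)\ge r(\sqrt{n-r}-\sqrt r)/\sqrt2\ge r\sqrt n/4 .$$

Differences of rank-$r$ projectors have rank at most $2r$. So RIP and Sudakov–Fernique give $\mathbb E\Phi(B_1)\ge r\sqrt{\mu n}/4$. By concentration, $\Phi(B_1)\ge r\sqrt{\mu n}/8$ except with probability $\exp(-\mu d/256)$.

Take $\theta$-nets of the unit vectors on each support of size $N$, with $\theta=c\sqrt\mu$. They have at most $(9/\theta)^{\eta d}$ points in total. For $\eta_0$ small enough, the bound holds at all of them except with probability $\exp(-\mu d/512)$. By (17), it extends to all the required $z$ with $c_1=\sqrt\mu/16$.

*(d)* There is nothing to prove if $N<k$. For fixed $P,Q$, the matrix $PB_1Q$ is Gaussian in the space $\{Z\in\mathbb R^{n\times h}:PZ=Z\}$, whose dimension is $(n-3r)h\ge d/8$. Its variance along $Z$ is

$$\tfrac14\|\mathcal A_0(ZQ^\top+QZ^\top)\|^2\ge\tfrac\mu2\|Z\|_F^2 .$$

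For fixed orthonormal $z_1,\dots,z_k\in\mathbb R^S$, the $\chi^2$ bound therefore gives

$$\Big(\frac1k\sum_{j=1}^k\|PB_{z_j}Q\|_F^2\Big)^{1/2}\ge\sqrt{\mu d/32}\tag{19}$$

except with probability $\exp(-kd/128)$.

Represent $(P,Q)$ by an $n\times3r$ orthonormal basis of $\ker P$ that begins with $Q$. Take operator-norm $\theta$-nets of these bases and of the frames $(z_j)$ on each support. By (17), moving to a net point changes the left side of (19) by at most $C\theta\sqrt d$. Choose $\theta=c\sqrt\mu$ so that it stays above $\sqrt{\mu d}/8$.

With $a=\log(3/\theta)$, the number of net points is at most $\exp(3ad+\eta d+k\eta ad)$. If $\eta_0\le1/(256a)$ and $k=\lceil256(3a+2)\rceil$, the union bound has failure probability at most $\exp(-d)$. So no orthonormal $k$-frame has $\|\mathcal Tz_j\|_F<c_1\sqrt d$ for every $j$, which proves (d).

For $r_1$ large enough, the four failure probabilities sum to at most $\exp(-n)$. ∎

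**Proof of Theorem 5.** We will choose $\varepsilon_1\le\mu/2$, $\eta\le\eta_0$ and $r_0\ge\max\{r_1,2k+2\}$ in terms of $\delta$ and $\varepsilon$. Work on the event of Lemma 4 with $\varepsilon_2=\varepsilon_1\mu^{l/2-1}$. This event does not depend on $M^*$ or $\lambda$.

Let $X$ be a critical point satisfying the criterion. Put $\tilde\lambda=\lambda m^{1-l/2}$, $\varphi(t)=t^2/2+\tilde\lambda t^l/l$ and $x_i=\langle B_i,E\rangle$. Then $f^l_\lambda(X)=m^{-1}\sum_i\varphi(x_i)$. Let $S$ index the $N$ largest $|x_i|$, and split

$$G=G_0+B_z,\qquad G_0=\frac1m\sum_{i\notin S}\varphi'(x_i)B_i,\qquad z_i=\frac{\varphi'(x_i)}m\mathbf 1_{i\in S}.$$

*Step 1: the small residuals.* Let $\nu_1=1+(l-1)!!\,\tilde\lambda\|\mathcal A_0E\|^{l-2}\ge\bar\nu$. For an independent copy $B$ of $B_1$, Gaussian moments give

$$\mathbb E\,\varphi''(\langle B,E\rangle)=\nu_1,\qquad\mathbb E\,\varphi'(\langle B,E\rangle)\langle B,Y\rangle=\nu_1\langle\mathcal A_0E,\mathcal A_0Y\rangle .$$

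If $\mathcal A_0Y\perp\mathcal A_0E$, then $\langle B,Y\rangle$ and $\langle B,E\rangle$ are independent. Also $\varepsilon_2(1+(l-1)\tilde\lambda D^{l-2})\le\varepsilon_1\nu_1$. So for symmetric $Y$ of rank at most $2r$, part (b) gives

$$\big|\langle G_0,Y\rangle-\nu_1\langle\mathcal A_0E,\mathcal A_0Y\rangle\big|\le\varepsilon_1\nu_1D\|Y\|_F,\tag{20}$$

$$\frac1m\sum_{i\notin S}\varphi''(x_i)\langle B_i,Y\rangle^2\le(1+\varepsilon_1)\nu_1L\|Y\|_F^2\quad\text{if }\mathcal A_0Y\perp\mathcal A_0E.\tag{21}$$

*Step 2: the spectrum of $G$.* We have $\langle B_z,E\rangle\ge0$. So (20), Lemma 1 and (5) give

$$g\ge\nu_1(\mu-\varepsilon_1)\frac{D^2}T\ge\frac{\nu_1\mu D}{2\sqrt r}.\tag{22}$$

By (20), every rank-$r$ projector satisfies $|\langle G_0,\Pi\rangle|\le3\nu_1D\sqrt r\le6rg/\mu$. If $z\ne0$, the projector from part (c) gives

$$-rg\le\langle G,\Pi\rangle\le6rg/\mu-c_1r\sqrt n\,\|z\| .$$

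Hence $\sqrt n\,\|z\|\le7g/(\mu c_1)$. Applying (17) to the projector onto the top $r$ eigenvectors of $G$ now yields

$$\lambda_r(G)\le C_1g,\tag{23}$$

where $C_1$ depends only on $\delta$.

*Step 3: the corrected direction.* Put $s=s_{r-k}$. Let $u$ be a unit bottom eigenvector of $G$. Let $\mathcal Q$ be the span of the last $k+1$ right singular vectors of $X$, so that $\|Xq\|^2\le s\|q\|^2$ on $\mathcal Q$. If $s=0$, the direction $uq^\top$ with unit $q\in\mathcal Q$ has curvature $-2g$. Then (22) proves (12), provided that $\varepsilon_1\le\varepsilon\mu$.

Suppose that $s>0$. Collect the top $h=\lceil r/2\rceil$ singular triples of $X$ as $XV=Q\Sigma$. Since $h<r-k$, we have $\Sigma^2\succeq sI$ and $V^\top q=0$ for $q\in\mathcal Q$. Choose a projector $P$ of rank $n-3r$ that annihilates $X$, $u$ and the top $r$ eigenvectors of $G$. By (23), $PGP\preceq C_1gI$.

Let $\mathcal T$ be the map in part (d). Let $\mathcal B$ be the span of the eigenvectors of $\mathcal T^*\mathcal T$ with eigenvalues below $c_1^2d$, so $\dim\mathcal B\le k-1$. For $q\in\mathcal Q$, define $v(q)=(\langle B_i,Y_{uq^\top}\rangle)_{i\in S}$. The vectors $q$ with $v(q)\perp\mathcal B$ form a subspace of dimension at least 2.

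On this subspace, the equation $2\mathcal T^*Z=-v(q)$ has a least-norm solution $Z=PZ$, which is linear in $q$. Part (a) with $p=2$ and (13) give

$$\|Z\|_F^2\le\frac{\|v(q)\|^2}{4c_1^2d}\le\xi s\|q\|^2,\qquad\xi:=\frac C{c_1^2}\Big(\frac1r+\eta\Big).$$

Set $U=uq^\top+Z\Sigma^{-1}V^\top$. Then $Y_U=Y_{uq^\top}+QZ^\top+ZQ^\top$, so

$$\langle B_i,Y_U\rangle=v(q)_i+2(\mathcal T^*Z)_i=0\qquad(i\in S).\tag{24}$$

The condition $\mathcal A_0Y_U\perp\mathcal A_0E$ is one more linear equation in $q$. Fix a unit vector $q$ in the subspace that satisfies it.

*Step 4: the curvature.* Since $X^\top U=0$, $u^\top Z=0$ and $V^\top q=0$,

$$\|Y_U\|_F^2\le2(1+\xi)s,\qquad1\le\|U\|_F^2\le1+\xi,\qquad\langle G,UU^\top\rangle\le-(1-C_1\xi)g .$$

Put $a=(1+\varepsilon_1)(1+\xi)$. Choose $\varepsilon_1$, $\eta$ and $1/r_0$ small enough that $\varepsilon_1\le\varepsilon\mu$ and

$$(1-C_1\xi)(1-\varepsilon_1/\mu)\ge(1-\varepsilon)a .$$

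These choices do not involve $l$. By (24), the indices in $S$ drop out of the first term of (6). So (21) and (22) give

$$\nabla^2f_\lambda^l(X)[U,U]\le2a\nu_1\Big(Ls-(1-\varepsilon)\frac{\mu D^2}T\Big).$$

The bracket is negative, $\|U\|_F^2\le a$ and $\nu_1\ge\bar\nu$. Dividing by $\|U\|_F^2$ proves (12). ∎

**Proof of Corollary 1.** Lemma 2 with $p=r-k$ gives

$$Ts_{r-k}\le\tfrac12\sqrt{r^*/(r-k)}\,D^2 .$$

So the criterion of Theorem 5 holds at every critical point with $D>0$.

For standard Gaussian measurements, take $\delta=0$, $\varepsilon=1/4$ and $k_0=r_0>k$. Then $s_{r-k}\le D^2/(2T)$, and the right side of (12) is at most $-\bar\nu D^2/(2T)$. By (5), this is at most $-\bar\nu D/(2\sqrt{r^*})$. ∎
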